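# HALF: The Exact Bit Rate of Distributed Convex Optimization via Signs of Prediction Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Luo (1987) asked how many bits must be exchanged to minimize a sum of convex functions held by different machines. For $n$ workers in dimension $d$, the known lower bound is $\Omega(nd\log\frac1\varepsilon)$. Known upper bounds multiply this by functions of the condition number or the dimension. We prove that for strongly convex problems with Lipschitz Hessians the answer is $2nd\log_2\frac1\varepsilon$, up to an additive term of order $(\log\log\frac1\varepsilon)^2$. The constant $2$ is exact and does not depend on the condition number. The same rate is attained on almost every shift and linear perturbation of an arbitrary convex problem, without smoothness or strong convexity. We also determine the rate on every peer-to-peer network up to a factor $\frac{n-1}{n-2}$.

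## 1 Introduction

We study the distributed problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where the convex function $f_i$ is known only to worker $i$. A server must output a point within Euclidean distance $\varepsilon\le\frac12$ of the minimizer $x^*$. The cost is the total number of bits sent in both directions. We write $\ell=\log_2(1/\varepsilon)$ and ask how many bits one binary digit of accuracy costs.

The question goes back to Tsitsiklis and Luo [1]. For two machines they proved an $\Omega(d\ell)$ lower bound and an upper bound of order $d^2\ell^2$ for Lipschitz convex functions. For well-conditioned smooth functions they came within a factor $\log d$ of the lower bound.

Most later protocols quantize first-order methods and send differences of gradients [2–5]. Korhonen and Alistarh [2] proved an $\Omega(nd\ell)$ lower bound and an $O(nd\,\kappa\log\kappa\cdot\ell)$ upper bound for small $\varepsilon$, where $\kappa$ is the condition number. Lin, Kostina and Hassibi [5] obtained a sharp trade-off between bit rate and contraction factor for quantized gradient descent with one worker.

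Second-order protocols weaken the dependence on $\kappa$. The quantized Newton method of Alimisis, Davies and Alistarh [6] locally uses $O(nd^2\log(\sqrt d\kappa)\,\ell)$ bits. Hessian models can be learned from compressed messages [7] and combined with compressed gradient differences [8]. Bit bounds for least squares and linear programming appear in [9, 10]. To our knowledge, no previous protocol attains $O(nd\ell)$ with an absolute constant for general smooth strongly convex problems with Lipschitz Hessians.

**Contribution.** First, we give a deterministic protocol for this class with cost $2nd\ell+O(nd^2\Lambda^2)$, where $\Lambda$ is logarithmic in $\kappa$, $d$, $\ell$ and the Lipschitz constant of the Hessians. Second, we obtain cost $(2+o(1))nd\ell$ for almost every perturbation of any convex problem. Third, we show that the constant $2$ cannot be improved, even by randomized protocols on diagonal quadratics with $\kappa=2$. Finally, we treat arbitrary networks.

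These results are sharp as $\varepsilon\to0$. The additive term above dominates until $\ell$ is about $d\Lambda^2$, and the $o(1)$ in the second result depends on the instance. We do not determine the worst-case cost over all nonsmooth functions, or over smooth functions with no regularity of the Hessian.

**Organization.** Section 2 gives the definitions, and Section 3 describes the method. Section 4 states the upper bounds. Section 5 covers lower bounds and networks. All proofs are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The function $\operatorname{sign}$ acts coordinatewise, with $\operatorname{sign}(0)=1$.

**Definition 1.** In a *protocol*, each worker has a private link to the server. The bits already sent on a link determine who speaks next on it. A worker's bit depends on its function, shared randomness and the history of its link. The server chooses which link to serve and when to stop. Local computation is free.

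**Definition 2.** A *split system* is a map $T:\mathbb R^m\to\mathbb R^m$ of the form

$$T(z)=Pz+\sum_{i=1}^nQ_i\varphi_i(z_i).$$

Here $z_i=E_iz$ is a block of $d$ coordinates, the matrices $P,Q_i,E_i$ are public, and $\varphi_i:\mathbb R^d\to\mathbb R^d$ is a 1-Lipschitz map known to worker $i$. We require

$$\Big\|\sum_iQ_iv_i\Big\|\le\sqrt m\,\max_i\|v_i\|_\infty,\tag{2}$$

$$\langle T(z)-T(z'),z-z'\rangle\ge\|T(z)-T(z')\|^2.\tag{3}$$

In particular, $T$ is monotone and 1-Lipschitz. We use two examples.

- **Gradient system.** For convex 1-smooth $f_i$, take $m=d$, $z_i=z$, $P=0$, $Q_i=I/n$ and $\varphi_i=\nabla f_i$. Then $T=\nabla F$, and (3) is cocoercivity of the gradient.
- **Proximal system.** For closed proper convex $f_i$, take $m=nd$, $z=(z_1,\dots,z_n)$ and $\Phi(z)=(\operatorname{prox}_{f_i}(z_i))_{i\le n}$. Let $W$ replace every block by the average of the blocks, and put $T(z)=Wz+(I-2W)\Phi(z)$. This is the Douglas–Rachford residual [11]. Appendix B.1 verifies (2) and (3).

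In both examples, the average of the blocks of a zero $z^*$ minimizes $F$. The average of the blocks of any $z$ is within $\|z-z^*\|$ of this minimizer.

**Definition 3.** A split system is *regular* if it has a zero $z^*$ such that each $\varphi_i$ is differentiable at $z_i^*$, with derivative $A_i$, and $J=P+\sum_iQ_iA_iE_i$ is invertible.

**Definition 4.** A *checkpoint of level $r$* is a tuple $(z,h_1,\dots,h_n)$ with

$$\|h_i-\varphi_i(z_i)\|_\infty\le r\ \text{ for all }i,\qquad\Big\|Pz+\sum_iQ_ih_i\Big\|\le r.$$

The server knows the whole tuple, and worker $i$ knows $z_i$ and $h_i$. By (2), $\|T(z)\|\le2\sqrt m\,r$.

## 3 HALF: Newton Steps with One Bit per Coordinate

HALF (Hessian-Aided Linear Forecast) is listed as Algorithm 1. It turns a checkpoint into a much more accurate one. Appendix A shows how to obtain the first checkpoint.

Each worker first sends a coarse Jacobian $B_i$. In every round, the server moves each coordinate toward its current Newton point and sends only the directions of these moves. Both ends of link $i$ then use $B_i$ to predict the new value of $\varphi_i$. The worker returns only the signs of the prediction error.

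The uplink scale $u_k$ is much smaller than the downlink scale $s_k$. As a result, the Newton point barely moves on the downlink scale. If $B_i$ is accurate enough, the prediction errors also barely drift on the uplink scale. Each direction therefore runs an almost lossless binary search.

Shrinking quantizers are classical [1, 4, 12], and producing leading digits first is the principle of on-line arithmetic [13]. Hessian-based prediction of gradients has been used for variance reduction [14].

> **Algorithm 1: HALF**
>
> **Require:** a checkpoint $(z^0,h^0)$ of level $r$; $\rho\in(0,\frac18]$; a number of rounds $K$; $\Gamma\ge\sqrt m$.
>
> Put $\theta=\frac12+\rho$, $\ \eta=\rho^4/(3\Gamma^4)$, $\ u_k=\theta^kr$, $\ s_k=\Gamma u_k/\rho^2$.
>
> 1. **On worker $i$:** form the matrix with columns $(\varphi_i(z_i^0+re_j)-\varphi_i(z^0_i))/r$, $j\le d$. Round its entries to accuracy $\eta$ and send the result $B_i$.
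> 2. **On the server:** form $B=P+\sum_iQ_iB_iE_i$. Reject unless $\|B\|\le2$ and $\|B^{-1}\|\le1/\rho$.
> 3. **For** $k=0,\dots,K-1$:
>    - **On the server:** compute $t^k=Pz^k+\sum_iQ_ih_i^k$ and $y^k=z^k-B^{-1}t^k$. Set $z^{k+1}=z^k+\frac{s_k}2\operatorname{sign}(y^k-z^k)$. Send worker $i$ the $d$ signs of its block.
>    - **On worker $i$:** compute $p_i=h_i^k+B_i(z_i^{k+1}-z_i^k)$. Send $\sigma_i^{k+1}=\operatorname{sign}(\varphi_i(z_i^{k+1})-p_i)$.
>    - **On both ends:** set $h_i^{k+1}=p_i+u_{k+1}\sigma_i^{k+1}$.
> 4. Each worker reports whether $\|h_i^K-\varphi_i(z_i^K)\|_\infty\le u_K$. If all confirm, accept $(z^K,h^K)$. Otherwise reject.

**Communication complexity.** Each round costs exactly $2nd$ bits. The entries in step 1 lie in $[-1,1]$. Including the announcements of acceptance or rejection, the total is at most

$$2ndK+O\big(nd^2\log(1/\eta)\big).\tag{4}$$

**Step complexity.** In a round, a worker evaluates $\varphi_i$ once and performs $O(d^2)$ operations. After inverting $B$, the server performs $O(m^2+nd^2)$ operations per round.

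## 4 HALF: Complexity Analysis

We begin with a worst-case bound for smooth problems.

**Assumption 1.** Each $f_i$ is convex and 1-smooth, with $\|\nabla f_i(0)\|\le1$. The average $F$ is $\frac1\kappa$-strongly convex.

**Assumption 2.** Each Hessian $\nabla^2f_i$ is $M$-Lipschitz.

**Theorem 1.** *Under Assumptions 1 and 2, a deterministic protocol that accesses the $f_i$ only through gradients finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ using at most*

$$2nd\,\ell+O(nd^2\Lambda^2)\ \text{ bits},\qquad\Lambda=\log_2\big(2\kappa d\ell(M+1)\big).$$

Next we drop both assumptions. The protocol below is not told any smoothness or conditioning parameter.

**Theorem 2.** *For each of the two types of split system there is a deterministic protocol, depending only on $n,d,\varepsilon$, with the following property. On every regular instance it outputs $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ for all sufficiently small $\varepsilon$, and its cost is at most $(2+o(1))\,nd\,\ell$.*

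Regularity is generic. We call a problem *solvable* if $0\in\sum_i\partial f_i(x)$ for some $x$. For finite-valued functions this just means that a minimizer exists.

**Corollary 3.**

1. *Let $f_1,\dots,f_n$ be arbitrary closed proper convex functions. For $\omega\in\mathbb R^{nd}$ put $b=\frac1n\sum_i\omega_i$ and $a_i=\omega_i-b$. For Lebesgue-almost every $\omega$, the problem with local functions $f_i(x+a_i)-\langle b,x\rangle$, if solvable, is solved with $(2+o(1))nd\ell$ bits.*
2. *If the $f_i$ are convex and 1-smooth, the same holds for the functions $f_i(x)-\langle b,x\rangle$, for almost every $b\in\mathbb R^d$, using only gradients.*

## 5 Lower Bounds and Networks

If $f_i(x)=\frac12\|x-b_i\|^2$, then $nd\ell+O(nd\log 2d)$ bits suffice, because each worker can send $b_i$. Unknown curvature doubles this rate.

**Theorem 4.** *Let $n\ge2$ and $f_i(x)=\sum_{j\le d}(\frac12a_{ij}x_j^2-b_{ij}x_j)$. Draw all coefficients independently, with $a_{ij}$ uniform on $[\frac12,1]$ and $b_{ij}$ uniform on $[-d^{-1/2},d^{-1/2}]$. For every randomized protocol and every $\gamma\in(0,1)$, the probability that it outputs $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ while using at most*

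$$2nd\,\ell-nd\log_2(10dn^3\ell)-n\log_2(2n^2/\gamma^2)$$

*bits is at most $\gamma$.*

These instances satisfy Assumptions 1 and 2 with $\kappa=2$ and $M=0$. Theorems 1 and 4 therefore give the following.

**Corollary 5.** *Fix $n\ge2$, $d\ge1$, $\kappa\ge2$ and $M\ge0$. Under Assumptions 1 and 2, the deterministic and the bounded-error randomized communication complexity of (1) are both*

$$2nd\log_2\tfrac1\varepsilon\pm O\big((\log\log\tfrac1\varepsilon)^2\big).$$

The constant in Theorem 2 is also optimal. Take $\varepsilon=2^{-j}$ and $\gamma=j^{-2}$ in Theorem 4 and apply the Borel–Cantelli lemma. On almost every such quadratic, any protocol that is eventually correct spends at least $(2-o(1))nd\ell$ bits along this sequence.

Finally, we remove the server. The $n$ workers are the nodes of a connected graph. They send single bits along edges according to a fixed schedule, and every node must output a point within $\varepsilon$ of $x^*$.

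**Theorem 6.** *Under Assumptions 1 and 2, on every connected graph there is a deterministic protocol with cost at most*

$$2(n-1)d\,\ell+O\big(n^4d^2(\Lambda+\log n)^2\big).$$

*If $n\ge3$ and $\varepsilon\le1/(3n\sqrt d)$, then every deterministic protocol, even on the complete graph, uses at least $2(n-2)\,d\,\big(\ell-\log_2(6n\sqrt d)\big)$ bits.*

The leading term $2(n-1)d\ell$ is the cost of one standard all-reduce of $\ell$-digit vectors [15].

## References

[1] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[2] J. H. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

[3] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[4] S. Magnússon, H. Shokri-Ghadikolaei, N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.*, 2020.

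[5] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. *IEEE Trans. Inf. Theory*, 2022.

[6] F. Alimisis, P. Davies, D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. *ICML*, 2021.

[7] M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. *ICML*, 2022.

[8] A. Agafonov, B. Erraji, M. Takáč. FLECS-CGD: A federated learning second-order framework via compression and sketching with compressed gradient differences. arXiv:2210.09626.

[9] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

[11] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

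[12] R. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Autom. Control*, 2000.

[13] K. Trivedi, M. Ercegovac. On-line algorithms for division and multiplication. *IEEE Trans. Comput.*, 1977.

[14] R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. *AISTATS*, 2018.

[15] P. Patarasuk, X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *J. Parallel Distrib. Comput.*, 2009.

[16] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

[17] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[18] R. T. Rockafellar. Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1985.

## Appendix A. The First Checkpoint

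We use a quantized center-of-gravity method, as in [1].

> **Algorithm 2: Localization**
>
> **Require:** $R\ge1$ and $r\in(0,1]$. Put $\tau=r^2/(50R)$, and let $\mathcal K$ be the ball of radius $2R$ around $0$.
>
> 1. **On the server:** round the centroid $c$ of $\mathcal K$ to a point $z$, with accuracy $\tau/\sqrt m$ per coordinate. Send $z_i$ to worker $i$.
> 2. **On worker $i$:** round $\varphi_i(z_i)$ to the same accuracy and send the result $h_i$.
> 3. **On the server:** put $t=Pz+\sum_iQ_ih_i$. If $\|t\|\le r$, return $(z,h)$. Otherwise replace $\mathcal K$ by $\{y\in\mathcal K:\langle t,c-y\rangle\ge0\}$ and repeat.

**Lemma 1.** *Suppose that $T$ has a zero with $\|z^*\|\le R$, and that $\|\varphi_i(0)\|\le R$ for all $i$. Then Algorithm 2 returns a checkpoint of level $r$ using $O(ndm\log^2(2mR/r))$ bits.*

*Proof.* Any returned tuple is a checkpoint of level $r$. By (2) and the Lipschitz property, $\|t-T(c)\|\le2\tau$. Also $\|c-z^*\|\le3R$, so $\|t\|\le4R$.

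If $\|t\|>r$, then $\|T(c)\|\ge r/2$. For $\|y-z^*\|\le\tau$, inequality (3) gives

$$\langle t,c-y\rangle\ge\langle T(c),c-z^*\rangle-6R\tau-4R\tau\ge\frac{r^2}4-\frac{r^2}5>0.$$

So $\mathcal K$ always contains the ball of radius $\tau$ around $z^*$. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume [16]. Hence there are $O(m\log(2R/r))$ iterations. Each sends $2nd$ numbers of magnitude at most $4R$, with $O(\log(2mR/r))$ bits per number, and one stop bit per link. ∎

## Appendix B. Proofs

### B.1 Basic identities and properties

For every vector $v$ and every $c>0$,

$$\|v\|_\infty\le2c\ \Longrightarrow\ \|v-c\operatorname{sign}(v)\|_\infty\le c.\tag{5}$$

In the proximal system, $W$ is an orthogonal projection. So $I-2W$ is orthogonal, which gives (2).

Put $u=\Phi(z)$ and $g=z-u$. Then $g_i\in\partial f_i(u_i)$ and $T(z)=(I-W)u+Wg$. Write $\Delta$ for the difference between two points. Monotonicity of subdifferentials gives

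$$\langle\Delta T,\Delta z\rangle=\|(I-W)\Delta u\|^2+\|W\Delta g\|^2+\langle\Delta u,\Delta g\rangle\ge\|\Delta T\|^2,$$

which is (3). Moreover, $T(z)=0$ exactly when all the $u_i$ equal a common point $x$ and $\sum_ig_i=0$. Such an $x$ is a minimizer and equals the average of the $z_i$. Thus $T$ has a zero exactly when the problem is solvable.

We call a regular system *$(\kappa,\eta,\delta)$-regular* if the following hold:

- (R1) $\|J^{-1}\|\le\kappa$.
- (R2) $\|T(z)\|\le\delta$ implies $\|z-z^*\|\le\kappa\|T(z)\|$.
- (R3) $\|\varphi_i(v)-\varphi_i(z_i^*)-A_i(v-z_i^*)\|\le\eta\|v-z_i^*\|$ whenever $\|v-z_i^*\|\le\delta$.

**Lemma 2.** *For a regular system there is a $\kappa$ such that, for every $\eta>0$, the system is $(\kappa,\eta,\delta)$-regular for some $\delta>0$. In particular, its zero is unique.*

*Proof.* Take $\kappa=2\|J^{-1}\|$. By differentiability, there is $a>0$ with $\|T(z)\|\ge\|z-z^*\|/\kappa$ whenever $\|z-z^*\|\le a$. For a unit vector $v$ and $\lambda\ge a$, monotonicity and (3) give

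$$\|T(z^*+\lambda v)\|\ge\langle T(z^*+av),v\rangle\ge\|T(z^*+av)\|^2/a\ge a/\kappa^2.$$

So (R2) holds for $\delta<a/\kappa^2$. Property (R3) holds for small $\delta$ by differentiability. ∎

### B.2 Analysis of Algorithm 1

Put $D_k=2\Gamma^2u_k/\rho^3$.

**Lemma 3.**

(a) *Whenever Algorithm 1 accepts, its output is a checkpoint of level $2\Gamma^2\theta^Kr/\rho^2$.*

(b) *Suppose that the system is $(\kappa,\eta,\delta)$-regular, with $\eta$ as in Algorithm 1, $\kappa\le1/(2\rho)$ and $D_0\le\delta$. Then the algorithm accepts and $\|z^K-z^*\|\le D_K$.*

*Proof.* Define $t^K$ and $y^K$ by the same formulas as in step 3. Let $(\mathrm I_k)$ be the statement that $\|h_i^k-\varphi_i(z_i^k)\|_\infty\le u_k$ for all $i$. We use only the following properties of $t^k$, which follow from Definition 4 and (2):

$$\|t^0\|\le r,\qquad\|t^{k+1}-t^k-B(z^{k+1}-z^k)\|\le\Gamma u_k,\tag{6}$$

$$(\mathrm I_k)\ \Longrightarrow\ \|t^k-T(z^k)\|\le\Gamma u_k.\tag{7}$$

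(a) Suppose that the test in step 2 is passed. By (6),

$$\|y^0-z^0\|\le r/\rho\le s_0,\qquad\|y^{k+1}-y^k\|\le\Gamma u_k/\rho=\rho s_k.$$

If $\|y^k-z^k\|_\infty\le s_k$, then (5) gives

$$\|y^{k+1}-z^{k+1}\|_\infty\le s_k/2+\rho s_k=s_{k+1}.$$

By induction this bound holds for all $k$, whatever signs the workers send. Since $t^k=B(z^k-y^k)$, we obtain

$$\|t^k\|\le2\sqrt m\,s_k\le2\Gamma^2u_k/\rho^2.\tag{8}$$

Together with the test in step 4, this proves (a).

(b) We first bound the error of $B_i$. We have $\|T(z^0)\|\le2\Gamma r\le\delta$, so (R2) gives $\|z^0-z^*\|\le\Gamma r/\rho$. The points $z_i^0+re_j$ lie within $\Gamma r/\rho+r\le\delta$ of $z_i^*$. By (R3) and the rounding accuracy, each column of $B_i-A_i$ has norm at most

$$\eta(2\Gamma/\rho+1)+\eta\sqrt d\le3\eta\Gamma/\rho.$$

Therefore

$$\|B_i-A_i\|\le3\eta\Gamma^2/\rho=\rho^3/\Gamma^2.\tag{9}$$

By (2), $\|B-J\|\le\rho$. The singular values of $J$ lie in $[2\rho,1]$, so the test in step 2 is passed and (8) holds.

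We now prove $(\mathrm I_k)$ by induction. It holds for $k=0$. Given $(\mathrm I_k)$, inequalities (7) and (8) yield $\|T(z^k)\|\le3\Gamma^2u_k/\rho^2\le\delta$. By (R2), $\|z^k-z^*\|\le\frac34D_k$. Also

$$\|z^{k+1}-z^k\|\le\frac{\Gamma^2u_k}{2\rho^2}\le\frac14D_k.$$

So both iterates lie within $D_k\le\delta$ of $z^*$. By (R3) and (9),

$$\|\varphi_i(z_i^{k+1})-\varphi_i(z_i^k)-B_i(z_i^{k+1}-z_i^k)\|\le2\eta D_k+\frac{\rho u_k}2\le\frac{4\rho u_k}3+\frac{\rho u_k}2\le2\rho u_k.$$

It follows that $\|\varphi_i(z_i^{k+1})-p_i\|_\infty\le(1+2\rho)u_k=2u_{k+1}$. Then (5) gives $(\mathrm I_{k+1})$.

Finally, $(\mathrm I_K)$ implies acceptance and, as above, $\|z^K-z^*\|\le D_K$. ∎

### B.3 Proof of Theorem 1

Use the gradient system with

$$K=\lceil\ell\rceil,\qquad\rho=\frac1{8\kappa K},\qquad\Gamma=\sqrt d,\qquad\delta=\frac\eta{M+1},\qquad r=\frac{\delta\rho^3}{2\Gamma^2}.$$

Strong convexity gives (R1), (R2) and $\|x^*\|\le\kappa$. The remainder in (R3) is at most $\frac M2\|v-x^*\|^2$, so (R3) holds as well.

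Run Algorithm 2 with $R=\kappa$ and this $r$. By Lemma 1, it costs $O(nd^2\Lambda^2)$ bits. Then run Algorithm 1. Since $D_0=\delta\le\frac12$, Lemma 3 gives

$$\|z^K-x^*\|\le\delta\,2^{-K}(1+2\rho)^K\le\delta e^{1/4}2^{-K}\le\varepsilon.$$

By (4), this stage costs at most $2nd\lceil\ell\rceil+O(nd^2\Lambda)$ bits. ∎

### B.4 Proof of Theorem 2

Put $\Gamma=\sqrt m$, $K=\lceil\sqrt\ell\rceil$ and $r_1=2^{-\ell^{1/3}}$. The protocol is as follows.

1. Run Algorithm 2 with $R=\ell$ and $r=r_1$. Set $\rho=2^{-\lceil\log_2\ell\rceil}$.
2. Run Algorithm 1 from the current checkpoint. If it accepts, take its output as the new checkpoint, with the level given by Lemma 3(a). If it rejects, keep the old checkpoint and double $\rho$.
3. Repeat step 2 until the level is at most $\varepsilon/\ell$. Output the average of the blocks of $z$.

The protocol aborts if $\rho>\frac18$, or if Algorithm 2 exceeds the ranges or the iteration count in Lemma 1.

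Fix a regular instance and take $\kappa$ from Lemma 2. Fix a power of two $\bar\rho\le\min\{\frac18,\frac1{2\kappa}\}$. Let $\delta$ correspond to $\bar\eta=\bar\rho^4/(3m^2)$ in Lemma 2. All statements below hold for sufficiently large $\ell$, and constants may depend on $n$ and $d$.

Lemma 1 applies, so step 1 costs $O(\ell^{2/3})$ bits. The initial $\rho$ lies in $[\frac1{2\ell},\bar\rho]$. An accepted run multiplies the level by

$$2m\theta^K/\rho^2\le8m\ell^2\theta^K<1.$$

Hence the level never exceeds $r_1$. Since $2mr_1/\bar\rho^3\le\delta$, Lemma 3(b) shows that a run with $\rho=\bar\rho$ is always accepted. Thus $\rho\le\bar\rho$ throughout, and there are $O(\log\ell)$ rejected runs.

Put $\beta=-\log_2(\frac12+\bar\rho)$. The number of accepted runs is at most

$$1+\frac{\ell+\log_2\ell}{\beta K-\log_2(8m\ell^2)}.$$

By (4), each run costs at most $2ndK+O(\log\ell)$ bits. The total cost is therefore at most $2nd\ell/\beta+o(\ell)$. The protocol does not depend on $\bar\rho$. We may thus let $\bar\rho\to0$, so that $\beta\to1$.

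At termination, $\|T(z)\|\le2\sqrt m\,\varepsilon/\ell\le\delta$. By (R2), $\|z-z^*\|\le2\kappa\sqrt m\,\varepsilon/\ell\le\varepsilon$. ∎

### B.5 Proof of Corollary 3

We use three standard facts about a Lipschitz map $T:\mathbb R^m\to\mathbb R^m$ [17]. It is differentiable almost everywhere. It maps null sets to null sets. By the area formula, it maps $\{z:\det T'(z)=0\}$ to a null set. Applying almost-everywhere differentiability to proximal maps is a classical device [18].

Let $\mathcal N$ be the set of $z$ at which some $\varphi_i$ is not differentiable at $z_i$, or at which all are differentiable and $T'(z)$ is singular. By the three facts, $T(\mathcal N)$ is null. For $\omega\notin T(\mathcal N)$, every solution of $T(z)=\omega$ lies outside $\mathcal N$.

For part 1, the proximal map of $f_i(\cdot+a_i)-\langle b,\cdot\rangle$ is $v\mapsto\operatorname{prox}_{f_i}(v+\omega_i)-a_i$. Since $Wa=0$ and $W\omega+a=\omega$, the perturbed proximal system is

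$$Wz+(I-2W)\big(\Phi(z+\omega)-a\big)=T(z+\omega)-\omega.$$

For part 2, the perturbed gradient system is $T(z)-b$.

In both cases, almost every perturbed system that has a zero is regular. Theorem 2 completes the proof. ∎

### B.6 Proof of Theorem 4

Fix the randomness of the protocol and a worker $i$. Let $\alpha$ be the input of this worker, and let $\beta$ be the inputs of all the others. By Definition 1, the inputs that produce a given complete transcript $\pi$ on link $i$ form a product set $\mathcal A\times\mathcal B$. On this set the output is a function $\hat x(\beta)$.

Write

$$g_j(s;\beta)=\sum_{k\ne i}(b_{kj}-a_{kj}s).$$

Call $(\alpha,\beta)$ *compatible* if, for all $j$,

$$|a_{ij}\hat x_j(\beta)-b_{ij}-g_j(\hat x_j(\beta);\beta)|\le n\varepsilon.$$

A correct output implies compatibility, because $\sum_ka_{kj}\le n$.

*Step 1: two inputs $\beta,\beta'$ have few common compatible inputs $\alpha$.* Fix $\beta,\beta'\in\mathcal B$ and a coordinate $j$. Put

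$$s=\hat x_j(\beta),\quad s'=\hat x_j(\beta'),\quad w=g_j(s;\beta),\quad w'=g_j(s';\beta'),\quad\lambda=|s-s'|.$$

Define $G_j=g_j(s;\beta')-w$.

If $\alpha$ is compatible with both $\beta$ and $\beta'$, then

$$|a_{ij}(s-s')-(w-w')|\le2n\varepsilon.\tag{10}$$

So $a_{ij}$ lies in an interval of length at most

$$\min\Big\{\frac12,\frac{4n\varepsilon}\lambda\Big\}\le\frac{5n\varepsilon}{\lambda+3\varepsilon}.$$

Given $a_{ij}$, the coefficient $b_{ij}$ lies in an interval of length $2n\varepsilon$.

If any such $\alpha$ exists, (10) also gives $|w-w'|\le\lambda+2n\varepsilon$. Then

$$|G_j|\le|w-w'|+(n-1)\lambda\le n\lambda+2n\varepsilon,$$

so $\lambda+3\varepsilon\ge(|G_j|+n\varepsilon)/n$.

The pairs $(a_{ij},b_{ij})$ are independent over $j$ and have density $\sqrt d$. Hence

$$\Pr_\alpha[\alpha\text{ is compatible with }\beta\text{ and }\beta']\le\prod_{j=1}^d\frac{10\sqrt d\,n^3\varepsilon^2}{|G_j|+n\varepsilon}.\tag{11}$$

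*Step 2: averaging over $\beta'$.* The right side of (11) does not involve $\hat x(\beta')$, so it is defined for every $\beta'$. Fix $\beta\in\mathcal B$ and draw $\beta'$ from the unconditioned input distribution.

Condition on all of $\beta'$ except the linear coefficients of one worker, which exists because $n\ge2$. The $G_j$ are then independent and uniform on intervals of length $2/\sqrt d$. Thus

$$\mathbb E\frac1{|G_j|+n\varepsilon}\le\sqrt d\,\ln\Big(1+\frac1{n\sqrt d\,\varepsilon}\Big)\le\sqrt d\,\ell.$$

The expectation of the right side of (11) is therefore at most $p:=(10dn^3\varepsilon^2\ell)^d$.

*Step 3: summing over transcripts.* Let $I_\pi$ be the probability that link $i$ has transcript $\pi$ and the output is correct. Cauchy–Schwarz over $\alpha$ gives

$$I_\pi^2\le\Pr[\mathcal A]\ \mathbb E_{\beta,\beta'}\Big[\mathbf 1_{\beta,\beta'\in\mathcal B}\Pr_\alpha[\alpha\text{ is compatible with both}]\Big]\le\Pr[\mathcal A]\Pr[\mathcal B]\,p.$$

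The product sets of different transcripts are disjoint, and fewer than $2^{N+1}$ transcripts have length at most $N$. A second application of Cauchy–Schwarz gives

$$\sum_{|\pi|\le N}I_\pi\le(2^{N+1}p)^{1/2}.$$

For $N=\log_2(1/p)-\log_2(2n^2/\gamma^2)$, the right side equals $\gamma/n$.

If the total cost is at most $nN$, some link carries at most $N$ bits. A union bound over the links, followed by averaging over the randomness of the protocol, proves the theorem. ∎

### B.7 Proof of Theorem 6

**Upper bound.** Choose a spanning tree, and let its root $o$ also act as the server. Use the parameters of B.3, except that

$$c=(n/\rho)^n,\qquad\Gamma=2c\sqrt d.$$

Relay the messages of Algorithm 2 and of steps 1–2 of Algorithm 1 along the tree. Since $\log(1/r)=O(n(\Lambda+\log n))$, this costs $O(n^4d^2(\Lambda+\log n)^2)$ bits. We pad this stage to a fixed length.

In each round, the signs chosen by the server are forwarded down the tree. Every node computes its own $h_i^k$ and $\sigma_i^k$ as before. We now aggregate the uplink using $d$ bits per edge and round.

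For a node $v$, put $c_v=(n/\rho)^{1+\operatorname{height}(v)}\le c$, where leaves have height $0$. Starting from $\widehat S_v^0=0$, define

$$S_v^k=\sum_{j=1}^ku_j\sigma_v^j+\sum_{w\text{ child of }v}\widehat S_w^k,\qquad\widehat S_v^{k+1}=\widehat S_v^k+c_vu_{k+1}\operatorname{sign}\big(S_v^{k+1}-\widehat S_v^k\big).$$

Each non-root node sends the last sign vector to its parent. A node has at most $n-1$ children, so

$$\|S_v^{k+1}-S_v^k\|_\infty\le\rho c_vu_{k+1}\le2\rho c_vu_k.$$

By (5) and induction, $\|\widehat S_v^k-S_v^k\|_\infty\le c_vu_k$. Summing over the tree gives

$$\Big\|\widehat S_o^k-\sum_i\sum_{j=1}^ku_j\sigma_i^j\Big\|_\infty\le ncu_k.$$

The root uses $t^k=t^0+B(z^k-z^0)+\widehat S_o^k/n$. This differs from $\frac1n\sum_ih_i^k$ by at most $c\sqrt d\,u_k$, so (7) holds. The increments of $\widehat S_o^k$ give (6).

Lemma 3(b) therefore applies and guarantees acceptance, so step 4 can be omitted. As in B.3, $\|z^K-x^*\|\le\varepsilon$. Every node knows $z^K$, and the rounds cost $2(n-1)d\lceil\ell\rceil$ bits.

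**Lower bound.** Let $q=\lfloor1/(3n\sqrt d\,\varepsilon)\rfloor$. Draw independent uniform $X_i\in\{0,\dots,q-1\}^d$, and put

$$f_i(x)=\tfrac12\big\|x-X_i/(q\sqrt d)\big\|^2.$$

The possible minimizers are at least $3\varepsilon$ apart, so every node learns $\sum_iX_i$.

From now on, sums of the $X_i$ are taken in $\mathbb Z_q^d$. Write

$$S=\sum_iX_i,\qquad S_{-j}=S-X_j,\qquad S_U=\sum_{i\in U}X_i,\qquad Z=d\log_2q.$$

Let $\xi_1,\dots,\xi_N$ be the transmitted bits, and let $\pi_t=(\xi_1,\dots,\xi_t)$. The inputs consistent with a value of $\pi_t$ form a product set. Hence the $X_i$ are independent given $\pi_t$.

Suppose that $\xi_t$ goes from $i$ to $j$. Let $V$ consist of $X_j$ and the bits that $j$ received earlier. Then

$$\begin{aligned}1\ge H(\xi_t\mid V)&\ge I(\xi_t;S\mid V)+H(\xi_t\mid\pi_{t-1},X_j,S)\\&=I(\xi_t;S\mid V)+H(\xi_t\mid\pi_{t-1})-I(\xi_t;S_{-j}\mid\pi_{t-1}).\end{aligned}$$

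The equality holds because, given $\pi_{t-1}$, the variable $X_j$ is independent of $(\xi_t,S_{-j})$. We sum each of the three terms over $t$.

- The first terms sum to $nZ$. Indeed, $S$ is uniform given $X_j$, and each node knows $S$ at the end.
- The second terms sum to $H(\pi_N)=nZ$. If two values of $X_i$ were consistent with $\pi_N$, another node would give the same output for two different sums. So $\pi_N$ determines all the inputs.
- The third terms sum to at most $4Z$. If $i\in U$ and $j\notin U$, conditional independence and data processing give $I(\xi_t;S_{-j}\mid\pi_{t-1})\le I(\xi_t;S_U\mid\pi_{t-1})$. A uniformly random subset $U$ has this property with probability $\frac14$. The sum is thus at most $4\,\mathbb E_U\,I(\pi_N;S_U)\le4Z$.

Therefore $N\ge(2n-4)Z$. Since $q\ge1/(6n\sqrt d\,\varepsilon)$, the claimed bound follows. ∎
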